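# On the Strong Approximation of Multiple Stochastic Integrals, Uniformly over Classes of Kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $I_n(f)$ be the $s$-fold integral of a measurable function $f$ with respect to a normalized empirical or Poisson measure. If $f$ takes its values in the unit ball of a Hilbert space, we couple $I_n(f)$ with its Gaussian chaos limit. For a given $x\ge1$, with probability at least $1-e^{-x}$, the error in all of $m$ prescribed directions is at most $Cn^{-1/2}(x+\log nm)^{\kappa}$. The constants depend only on $s$, and no smoothness or nondegeneracy is assumed. For a uniformly bounded countable class of kernels with uniform $L_2$ covering numbers $O(\varepsilon^{-p})$, $p\ge2$, this gives a uniform approximation of the whole process at the rate $n^{-1/p}$, up to logarithmic factors. For every $s$ this power of $n$ is the best possible under these assumptions.

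## 1. Introduction

We prove two theorems on the Gaussian approximation of multiple stochastic integrals. Let $P$ be a probability measure on a standard Borel space $\mathcal X$, and let $\eta_1,\eta_2,\dots$ be i.i.d. random signed measures of one of two kinds. In the *empirical case* $\eta_i=\delta_{\xi_i}-P$, where $\xi_i$ has law $P$. In the *Poisson case* $\eta_i+P$ is a Poisson process with intensity $P$. For a bounded measurable $f$ put

$$\mu_n=\frac{\eta_1+\dots+\eta_n}{\sqrt n},\qquad I_n(f)=\int f(u_1,\dots,u_s)\,\mu_n(du_1)\cdots\mu_n(du_s).$$

The diagonals belong to the domain of integration.

Let $\Gamma=E\,\eta_1\otimes\eta_1$, let $W_1,W_2,\dots$ be independent centred Gaussian linear processes on $L_2(P)$ with covariance $\Gamma$, and put $B_n=n^{-1/2}(W_1+\dots+W_n)$. In the empirical case $B_n$ is a Brownian bridge. If $\pi$ is a family of disjoint pairs in $\{1,\dots,s\}$, possibly empty, let $f_\pi$ be obtained from $f$ by integrating each of these pairs of variables with respect to $\Gamma$. Define

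$$J_n(f)=\sum_\pi\, {:}B_n^{\,s-2|\pi|}{:}\,(f_\pi),$$

where ${:}B_n^r{:}$ is the $r$-fold Wiener–Itô integral. By Wick's formula $J_n(g_1\otimes\dots\otimes g_s)=B_n(g_1)\cdots B_n(g_s)$. The law of $J_n(f)$ does not depend on $n$, and it is the limit law of $I_n(f)$, cf. [8].

We measure the error over a class $\mathcal F$ and over all sample sizes up to $n$ by

$$\Delta_n(\mathcal F)=\max_{1\le j\le n}\ \sup_{f\in\mathcal F}\ (j/n)^{s/2}\,|I_j(f)-J_j(f)|.$$

A *coupling* is a construction of the sequences $(\eta_i)$ and $(W_i)$ on one probability space. Throughout, $n\ge2$ and $x\ge1$.

**Theorem 1.** *Let $\mathbf f$ be a measurable map from $\mathcal X^s$ to a separable Hilbert space $H$, with $|\mathbf f|\le K$. Let $\mathcal F=\{\langle\theta_k,\mathbf f\rangle:1\le k\le m\}$, where $\theta_k\in H$ and $|\theta_k|\le1$. For every $n$ and $x$ there is a coupling such that*

$$\mathbf P\left(\Delta_n(\mathcal F)>CK\,\frac{(x+\log nm)^{\kappa}}{\sqrt n}\right)\le e^{-x}.$$

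*The constants $C$ and $\kappa$ depend only on $s$.*

We say that $\mathcal F$ has *covering exponent* $p$, with constant $C_0$, if for every probability measure $Q$ on $\mathcal X^s$ and every $0<\varepsilon\le1$ it contains an $\varepsilon$-net in $L_2(Q)$ with at most $C_0\varepsilon^{-p}$ elements. For example, if $|f|\le1$ and $D$ runs through a Vapnik–Červonenkis class of dimension $v$, then the functions $f1_D$ have covering exponent $2v$ [10].

**Theorem 2.** *a) Let $\mathcal F$ be a countable class of measurable functions on $\mathcal X^s$, bounded by $1$, with covering exponent $p\ge2$. For every $n$ and $x$ there is a coupling such that*

$$\mathbf P\left(\Delta_n(\mathcal F)>Cn^{-1/p}(x+\log n)^{\kappa}\right)\le e^{-x}.\tag{1.1}$$

*Here $C$ and $\kappa$ depend only on $s$, $p$ and $C_0$.*

*b) Let $\mathcal X=\mathbb R^d$, let $f$ be measurable with $|f|\le1$, and let $\mathcal F=\{f1_{(-\infty,t]}:t\in\mathbb Q^{ds}\}$. Then (1.1) holds with $n^{-1/2}$ in place of $n^{-1/p}$, and with constants depending only on $s$ and $d$.*

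Our starting point is the paper of Major [15]. He bounded the tail of the supremum of the process in part b), for the uniform law on $[0,1]$ and with only the first variable restricted. He needed this to discard an error term in a strong embedding [17], and he expected that more general suprema could be handled. Tail bounds for the classes in part a) were obtained in [16], and weak convergence of degenerate $U$-processes in [1]. Theorem 2 gives a strong embedding of the multiple integrals themselves, in the same generality.

For $s=1$ the subject begins with the theorem of Komlós, Major and Tusnády [14]. Extensions under assumptions on the law and the class are in [13, 22], and distribution-free results with smaller powers of $n$ are in [4]. Sharp transport bounds for sums of random vectors are proved in [5, 9, 23].

Our concern is the case $s\ge2$, where the limit is not Gaussian. For one kernel of two variables, almost sure approximations were given in [7], and sharp distributional bounds under conditions on the eigenvalues in [3]. Lindeberg's method [11, 20] works for every order, but a power of $n$ is lost when its estimates are converted into couplings. Thus the Wasserstein bound of [19] gives $n^{-1/6}$ for one bounded kernel. For the maximum of many kernels of two variables, [6] obtains $n^{-1/8}$ in Lévy distance, up to logarithms. That result permits far more than $n$ kernels, but it concerns only the law of the maximum. We know of no earlier coupling of optimal order for multiple integrals indexed by a general class.

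The following example shows that the power of $n$ in (1.1) is sharp for every $s$ and $p$. Take the empirical case with $P$ uniform on $[0,1]$. Let $w_0=1,w_1,\dots$ be the Walsh functions, and let

$$\mathcal F=\{k^{-1/p}w_k(u_1)w_1(u_2)\cdots w_1(u_s):k\ge1\}.$$

This class has covering exponent $p$. Divide $[0,1]$ into $N$ equal cells $D_i$, where $N\in[4n,8n)$ is a power of two. Put $a=\mu_n(w_1)^{s-1}$ and $b=B_n(w_1)^{s-1}$. Parseval's identity gives

$$\sum_{1\le k<N}\big(a\mu_n(w_k)-bB_n(w_k)\big)^2=N\sum_i\big(a\mu_n(D_i)-bB_n(D_i)\big)^2 .$$

At least $3N/4$ cells are empty, and $\mu_n(D_i)$ has the same value on all of them. The numbers $\sqrt N B_n(D_i)$ are distributed as a standard normal sample minus its mean. With probability tending to one, no interval of length one contains more than half of them. The right-hand side is then at least $Nb^2/16$. Since $\mathbf P(|B_n(w_1)|\ge\frac12)>0.6$, for large $n$ every coupling satisfies

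$$\mathbf P\Big(\sup_{f\in\mathcal F}|I_n(f)-J_n(f)|\ge2^{-s-1}(8n)^{-1/p}\Big)\ge\tfrac12 .$$

The power $n^{-1/2}$ in Theorem 1 and in part b) is also sharp, because $\mu_n(w_1)$ lies on a lattice of span $2/\sqrt n$.

We derive both theorems from a statement about independent variables that need not be identically distributed. Let $\xi_1,\dots,\xi_n$ be independent, with values in standard Borel spaces, and let $E_i$ denote integration in $\xi_i$. A *Hoeffding sum of order $s$* is a square integrable random vector $F=\sum_{|U|\le s}F_U$ in $H$, where $F_U$ depends only on $(\xi_i)_{i\in U}$ and $E_iF_U=0$ for $i\in U$.

Let $G_i$ be independent isonormal processes on the spaces of centred square integrable functions of $\xi_i$. The *Gaussian counterpart* $F^G$ is the image of $F$ under the linear isometry that sends $\theta\prod_{i\in U}g_i(\xi_i)$ to $\theta\prod_{i\in U}G_i(g_i)$, for $\theta\in H$ and centred $g_i$.

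**Theorem 1′.** *Let $F$ be a Hoeffding sum of order $s$, let $\theta_1,\dots,\theta_m$ lie in the unit ball of $H$, and let $q\ge\max(8,\log nm)$. Assume that*

$$\big(E|F-E_iF|^q\big)^{1/q}\le\sigma,\qquad i=1,\dots,n.\tag{1.2}$$

*Then $F$ and $F^G$ can be constructed on one probability space so that*

$$\mathbf P\Big(\max_{k\le m}|\langle\theta_k,F-F^G\rangle|>Cq^{\kappa}\sigma\Big)\le e^{-q},$$

*where $C$ and $\kappa$ depend only on $s$.*

The proof interpolates between $F$ and $F^G$. The derivative along the interpolation contains third derivatives of a test function, and we turn these into a velocity field by integrating by parts. For sums, this approach is used by Bonis [5]. For polynomials, the usual Malliavin integration by parts needs the inverse of a covariance matrix that may be singular.

Kane [12] treats degeneracy of a single polynomial by a structure theorem. We instead adjoin to the Jacobian all its derivatives. The main observation, Lemma 1, is that the projection onto the graph of the resulting matrix is bounded on Gaussian Sobolev spaces, whatever the dimensions and the size of the matrix. The passage from Theorem 1 to Theorem 2 uses factorization through a Hilbert space, as in discrepancy theory [18].

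Section 2 contains the integration by parts. Theorem 1′ is proved in Sect. 3, and Theorems 1 and 2 in Sect. 4.

*Remark.* The couplings depend on $n$, on $x$ and on the class. We do not determine the best power of the logarithm.

## 2. Some Estimates on Gaussian Space

Fix $q\ge8$. In Sects. 2 and 3 the constants $C$ and $c$ depend only on $s$, and $a\lesssim b$ means $a\le Cq^cb$. No constant depends on a dimension.

In this section $x$ is a standard Gaussian vector in $\mathbb R^N$. Functions of $x$ take values in finite-dimensional Euclidean spaces, and tensors carry the Hilbert–Schmidt norm. A function is called smooth if it is infinitely differentiable and all its derivatives grow at most polynomially. Put

$$\nabla^*w=\sum_b(x_bw_b-\partial_bw_b),\qquad L=-\nabla^*\nabla,\qquad \|w\|_{(k)}=\sum_{j\le k}\|\nabla^jw\|_q .$$

We use the following forms of Meyer's inequalities [21, Sect. 1.5], for $0\le k\le2$:

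$$\|\nabla^*w\|_{(k)}\lesssim\|w\|_{(k+1)},\qquad \|w\|_{(k+2)}\lesssim\|w\|_{(k)}+\|Lw\|_{(k)},\qquad \|w\|_{(k+1)}^2\lesssim\|w\|_{(k)}\|w\|_{(k+2)}.\tag{2.1}$$

The constants are polynomial in $q$ for the following reason. The norm of $\nabla(-L)^{-1/2}$ on $L_q$ and on $L_{q/(q-1)}$ is at most $2(q-1)$ [2]. Averaging over a Gaussian vector extends this to vector-valued functions at the cost of a factor $C\sqrt q$. By duality and the relation $\nabla L=(L-I)\nabla$, the norms $\|w\|_{(k)}$ and $\|(I-L)^{k/2}w\|_q$, $k\le4$, are equivalent up to factors $Cq^c$, and the first two inequalities follow. The third is the moment inequality for the square root of $I-L$.

We also use hypercontractivity: $\|\phi\|_q\le q^{j/2}\|\phi\|_2$ for a polynomial $\phi$ of degree $j$.

Let $\phi$ be a polynomial of degree at most $2s$, and let $\phi_j$ be its component in the $j$-th Wiener chaos. The *jet* of $\phi$ is

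$$\hat\phi=\big(\phi,\ (\nabla^l\phi_j)_{0\le l\le j\le2s}\big).$$

We write $P_0$ for the projection onto the first component. Since $L\nabla^l\phi_j=(l-j)\nabla^l\phi_j$, there are constant linear maps $\Theta$ and $\Lambda$, not depending on $\phi$ and of operator norm at most $C$, such that

$$\nabla\hat\phi=\Theta\hat\phi,\qquad L\hat\phi=\Lambda\hat\phi .\tag{2.2}$$

In particular $|\nabla^j\hat\phi|\le C^j|\hat\phi|$ at every point. We also have $\|\hat\phi\|_2\le C\|\phi\|_2$.

Let $V$ be a polynomial of degree at most $s$ with values in a Euclidean space $H$. Define the matrices $A=A(x)$ and $R_\tau=R_\tau(x)$ by

$$Ae=\widehat{\partial_eV}\quad(e\in\mathbb R^N),\qquad R_\tau=(I+\tau^{-2}AA^T)^{-1}\quad(\tau>0).$$

Then $P_0A$ is the Jacobian $V'$.

**Lemma 1.** *If $M$ is one of the matrices $R_\tau$, $\tau^{-1}R_\tau A$, $\tau^{-1}A^TR_\tau$, then $\|Mw\|_{(k)}\lesssim\|w\|_{(k)}$ for all smooth $w$ and $k=0,2,4$. The bound is uniform in $V$ and $\tau$.*

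*Proof.* Replacing $V$ by $V/\tau$, we may take $\tau=1$. Let $\Pi(x)$ be the orthogonal projection onto the graph $\{(e,A(x)e):e\in\mathbb R^N\}$. It is a smooth function of $x$, and

$$\Pi=\begin{pmatrix}(I+A^TA)^{-1}&A^TR_1\\ R_1A&I-R_1\end{pmatrix}.$$

It is therefore enough to prove the estimate for $\Pi$. For $k=0$ it is obvious.

Let $y$ be a smooth function with values in $\mathbb R^N$, and put $z=Ay$. By (2.2) we have $\Theta z=((\partial_bA)y)_b$ and $\Lambda z=(LA)y$. Hence

$$Lz=\Lambda z+ALy+2\sum_b\partial_bA\,\partial_by,\qquad \nabla^*(\Theta z)=-\Lambda z-\sum_b\partial_bA\,\partial_by .$$

Eliminating the sum gives

$$ALy=Lz+\Lambda z+2\nabla^*(\Theta z).\tag{2.3}$$

On arbitrary smooth pairs define $T(y,z)=(0,\Lambda z+2\nabla^*(\Theta z))$. Its formal adjoint is $T^*(y,z)=(0,\Lambda^Tz+2\Theta^T\nabla z)$. By (2.1), for $k\le2$,

$$\|Tw\|_{(k)}+\|T^*w\|_{(k)}\lesssim\|w\|_{(k+1)}.$$

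Formula (2.3) says that $L+T$ maps sections of the graph to sections of the graph. Thus $(I-\Pi)(L+T)\Pi=0$, and by taking adjoints $\Pi(L+T^*)(I-\Pi)=0$. Subtracting these identities, we obtain

$$L\Pi=\Pi L-(I-\Pi)T\Pi+\Pi T^*(I-\Pi).\tag{2.4}$$

Suppose that the estimate holds for $k$, where $k=0$ or $2$. Then (2.4) and (2.1) give

$$\|\Pi w\|_{(k+2)}\lesssim\|w\|_{(k+2)}+\|\Pi w\|_{(k+1)}\lesssim\|w\|_{(k+2)}+\|w\|_{(k)}^{1/2}\|\Pi w\|_{(k+2)}^{1/2}.$$

All these norms are finite, so the estimate holds for $k+2$. ∎

A bounded measurable family $e_u\in\mathbb R^N$ on a finite measure space with measure $\nu$ is a *Bessel family* if $\int\langle e_u,y\rangle^2d\nu\le|y|^2$ for all $y$. By duality, for any vectors $z_u$,

$$\Big|\int z_u\otimes e_u\,d\nu\Big|^2\le\int|z_u|^2d\nu .\tag{2.5}$$

The next proposition replaces three derivatives of a test function by one. Its bound does not involve the size of $V'$.

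**Proposition 2.** *Let $\nu$ have total mass $n$, let $e_u$ and $e_u'$ be Bessel families, and let $\sigma>0$. Assume the following.*

*a) The $\omega_u$ are smooth real functions, measurable in $u$, with $|\nabla^j\omega_u|\le C_j$ for all $j\ge0$, where $C_j$ depends only on $j$ and $s$.*

*b) $|Ae_u|\le\sigma$ on the support of $\omega_u$.*

*c) There are a linear isometry $\iota:H\to\mathbb R^N$ and a number $S\ge\sigma$ with $V'\iota=S\cdot I$.*

*Then there is a random vector $v$ in $H$ such that*

$$\int E\,\omega_u\,h'''(V)[\partial_{e_u}V,\partial_{e_u}V,\partial_{e'_u}V]\,d\nu=E\,h'(V)[v]\tag{2.6}$$

*for every $h:H\to\mathbb R$ with bounded derivatives of all orders, and*

$$\|\langle\theta,v\rangle\|_q\lesssim\sigma(1+\log n)\qquad\text{for all }|\theta|\le1 .$$

*Proof.* Put $\alpha_u=Ae_u$, and define the symmetric matrix

$$\Omega=\nabla^*\int\omega_u\,\alpha_u\alpha_u^T\otimes e'_u\,d\nu ,$$

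where $\nabla^*$ acts on the last factor. One integration by parts shows that the left-hand side of (2.6) equals

$$E\,\langle h''(V),P_0\Omega P_0^T\rangle .\tag{2.7}$$

We first prove that, for a constant vector $w$ with $|w|\le1$,

$$\|R_\tau\Omega R_\tau w\|_{(2)}\lesssim\sigma\min(\tau,\sigma\sqrt n).\tag{2.8}$$

Let $y=R_\tau w$. By Lemma 1, $\|y\|_{(4)}\lesssim1$ and $\|A^Ty\|_{(4)}\lesssim\tau$. The product rule for $\nabla^*$ gives $\Omega y=\nabla^*\zeta+A\zeta'$, where

$$\zeta=\int\langle e_u,A^Ty\rangle\,\omega_u\alpha_u\otimes e'_u\,d\nu,\qquad \zeta'=\int\langle\omega_u\alpha_u,\partial_{e'_u}y\rangle\,e_u\,d\nu .$$

By a), b) and (2.2), the derivatives of $\omega_u\alpha_u$ of order at most three are bounded by $C\sigma$ everywhere. Differentiate under the integral sign, apply (2.5) to one Bessel family, and then apply the defining inequality of the other. This yields

$$\|\zeta\|_{(3)}\le C\sigma\|A^Ty\|_{(3)}\lesssim\sigma\tau,\qquad \|\zeta'\|_{(2)}\le C\sigma\|y\|_{(3)}\lesssim\sigma .$$

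Now (2.1) and Lemma 1, applied to $R_\tau$ and $R_\tau A$, give the bound $\sigma\tau$ in (2.8).

For the other bound, the derivatives of $\omega_u\alpha_u\alpha_u^T$ of order at most three are bounded by $C\sigma^2$. Hence $\|\zeta\|_{(3)}\lesssim\sigma^2\sqrt n$ by (2.5). Since $A\zeta'=\int\omega_u\alpha_u\alpha_u^T\partial_{e'_u}y\,d\nu$, the Schwarz inequality also gives $\|A\zeta'\|_{(2)}\lesssim\sigma^2\sqrt n$. Another application of Lemma 1 completes the proof of (2.8).

We have $\frac{d}{d\tau}R_\tau=2\tau^{-3}AA^TR_\tau^2$, and $R_\tau\to I$ as $\tau\to\infty$. Integrating the derivative of $R_\tau\Omega R_\tau$, we get

$$\Omega=R_\sigma\Omega R_\sigma+A\Upsilon+\Upsilon^TA^T,\qquad \Upsilon=2\int_\sigma^\infty\tau^{-3}(A^TR_\tau)(R_\tau\Omega R_\tau)\,d\tau .$$

By Lemma 1 and (2.8),

$$\|\Upsilon w\|_{(2)}\lesssim\sigma\int_\sigma^\infty\tau^{-2}\min(\tau,\sigma\sqrt n)\,d\tau\le\sigma(1+\log n).$$

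Put

$$\Xi=2\Upsilon P_0^T+S^{-1}\iota P_0R_\sigma\Omega R_\sigma P_0^T .$$

Since $S\ge\sigma$, we have $\|\Xi\theta\|_{(2)}\lesssim\sigma(1+\log n)$ for $|\theta|\le1$. By c) and the symmetry of $h''$, the expression (2.7) equals $E\langle h''(V),V'\Xi\rangle$. In an orthonormal basis $(\epsilon_l)$ of $H$ this is

$$\sum_lE\,\langle\nabla(\partial_lh(V)),\Xi\epsilon_l\rangle=\sum_lE\,\partial_lh(V)\,\nabla^*(\Xi\epsilon_l).$$

So (2.6) holds with $\langle\theta,v\rangle=\nabla^*(\Xi\theta)$, and the bound on $v$ follows from (2.1). ∎

## 3. The Proof of Theorem 1′

We may assume $\sigma=1$. After projecting onto the span of the $\theta_k$, the space $H$ is finite-dimensional, and $|y|_*=\max_k|\langle\theta_k,y\rangle|$ is a norm with $|y|_*\le|y|$.

We may also assume that each $\xi_i$ takes finitely many values. Indeed, conditioning on finite partitions preserves (1.2), and both $F$ and $F^G$ are recovered in $L_2$ along a generating sequence of partitions. The conclusion bounds the probability of an open set, so it passes to a weak limit of the joint laws.

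Let $X_i$ be the random vector whose coordinates form an orthonormal basis of the centred functions of $\xi_i$. Then $EX_i=0$ and $EX_iX_i^T=I$. We can write $F=F(X)$ and $F^G=F(G)$, where the $G_i$ are now standard Gaussian vectors, and $F(y_1,\dots,y_n)$ is a polynomial of degree at most $s$ which is affine in each $y_i$. Its derivative $F_i'$ in $y_i$ does not depend on $y_i$, and $F-E_iF=F_i'(X)X_i$.

*Step 1. The interpolation.* Let $X'$ be a copy of $X$, let $g_i$ be standard normal variables, and let $Z,Z'$ be standard Gaussian vectors in $H$. All these, together with $X$ and $G$, are taken independent. For $0<t<1$ put

$$\beta=\sqrt{t(1-t)},\qquad\rho_i=1-t+\beta g_i,\qquad Y_i=\rho_iX_i+\sqrt t\,G_i,\qquad V_t=F(Y)+SZ .$$

Here $S=K_1^2q^s$, and $K_1$ is a large constant to be chosen below. The variables $g_i$ are included so that we can integrate by parts in the direction $X_i$.

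We have $EY_iY_i^T=I$, $EY_iX_i^T=(1-t)I$ and $EY_iG_i^T=\sqrt t\,I$. Also $\sum_U|U|\,E|F_U|^2\le n$ by (1.2). Orthogonality therefore gives

$$E|F(Y)-F(X)|^2\le2nt,\qquad E|F(Y)-F(G)|^2\le2n(1-t).\tag{3.1}$$

Put $b_i=F_i'(Y)X_i$ and $b_i'=F_i'(Y)X_i'$. Let $E_0$ denote expectation in the Gaussian variables only. We claim that

$$\|(E_0|b_i|^2)^{1/2}\|_q\le1,\qquad\|(E_0|b_i'|^2)^{1/2}\|_q\le1 .\tag{3.2}$$

Given $X$, the vector $Y_j$ has mean $(1-t)X_j$ and second moment matrix $(1-t)X_jX_j^T+tI$. The same is true of the vector $X_j^*$ obtained by replacing $X_j$ with a fresh copy with probability $t$, independently for each $j$. The function $|b_i|^2$ has degree at most two in each $Y_j$, so

$$E_0|b_i|^2=E\big(|F_i'(X^*)X_i|^2\,\big|\,X\big).$$

Since $F_i'(X^*)X_i$ has the law of $F-E_iF$, Jensen's inequality proves the first bound. The second variable in (3.2) has the same law as the first.

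*Step 2. The derivative.* Let $h$ have bounded derivatives of all orders, with $|h'''[a,b,b']|\le C|a||b||b'|$. Put $\Phi(y)=Eh(F(y)+SZ)$, and write $\Phi_i',\Phi_i'',\Phi_i'''$ for its derivatives in $y_i$. Integration by parts in $g_i$ and $G_i$ gives

$$\frac d{dt}Eh(V_t)=\sum_iE\Big(-\Phi_i'(Y)[X_i]+(\tfrac12-t)\Phi_i''(Y)[X_i,X_i]+\tfrac12\Phi_i''(Y)[X_i',X_i']\Big).$$

Fix $i$, and let $Y^\lambda$ be $Y$ with $Y_i$ replaced by $Y_i-\lambda\rho_iX_i$. By Taylor's formula,

$$\Phi_i'(Y)[X_i]=\Phi_i'(Y^1)[X_i]+\rho_i\Phi_i''(Y^1)[X_i,X_i]+\rho_i^2\int_0^1\lambda\,\Phi_i'''(Y^\lambda)[X_i,X_i,X_i]\,d\lambda,$$

$$\Phi_i''(Y)[e,e]=\Phi_i''(Y^1)[e,e]+\rho_i\int_0^1\Phi_i'''(Y^\lambda)[e,e,X_i]\,d\lambda .$$

The vector $Y^1$ is independent of $(X_i,X_i',g_i)$. So the first order term has mean zero. The second order terms contribute $E\operatorname{tr}\Phi_i''(Y^1)$ multiplied by $-(1-t)+(\frac12-t)+\frac12=0$. Since $F$ is affine in $y_i$, what remains is

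$$\frac d{dt}Eh(V_t)=\sum_i\int_0^1\sum_{(\psi,a)}E\,\psi\,h'''(V_t-\lambda\rho_ib_i)[a,a,b_i]\,d\lambda ,\tag{3.3}$$

where $(\psi,a)$ takes the two values

$$\big((\tfrac12-t)\rho_i-\lambda\rho_i^2,\ b_i\big)\qquad\text{and}\qquad\big(\tfrac12\rho_i,\ b_i'\big).$$

Put $y=\lambda\rho_ib_i/S$ and $r=-\langle y,Z\rangle-|y|^2/2$. A translation of $Z$ turns the expectation in (3.3) into

$$E\,\psi e^{r}\,h'''(V_t)[a,a,b_i].\tag{3.4}$$

*Step 3. Truncation and the velocity field.* Given $X$ and $X'$, the vector

$$\phi=\big(\psi/(K_1q),\ r,\ y,\ a/S\big)$$

is a polynomial of degree at most $2s$ in the Gaussian vector $(g,G,Z)$. By (3.2), outside an event of probability $2K_1^{-q}$ both $E_0|b_i|^2$ and $E_0|b_i'|^2$ are at most $K_1^2$. The last three components of $\phi$ then have conditional $L_2$ norm at most $C/(K_1q^s)$. The first has degree at most two and $L_2$ norm at most $C/(K_1q)$. Hypercontractivity gives $(E_0|\hat\phi|^q)^{1/q}\le C/K_1$, and so

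$$\mathbf P(|\hat\phi|>1)\le(C/K_1)^q .$$

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. We insert the factor $\chi(|\hat\phi|^2)$ into (3.4) and estimate the change.

The variable $\Psi=|\psi||a|^2|b_i|$ does not depend on $Z$. It satisfies $\|\Psi\|_2\le C$ by (3.2), hypercontractivity and $q\ge8$. The mean of $e^r$ in $Z$ is $1$, and the mean of $e^{4r}$ in $Z$ is at most $e^6$ when $|y|\le1$. Since $|y|\le|\hat\phi|$, the change is at most

$$CE\,\Psi1_{\{|y|>1\}}+CE\,\Psi e^r1_{\{|y|\le1,\ |\hat\phi|>1\}}\le C(C/K_1)^{q/4}.$$

As $n\le e^q$, we can fix $K_1$, depending only on $s$, so that the total change in (3.3) is at most $e^{-2q}$.

We now condition on $X$ and apply Proposition 2 to $V_t$, once for each of the two values of $(\psi,a)$. Let $u=(i,\lambda,X_i')$, and let $\nu$ be given by summation in $i$, Lebesgue measure in $\lambda$ and the law of $X_i'$. Let $e'_u$ be the unit vector of the coordinate $g_i$. If $a=b_i$, take $e_u=e'_u$. If $a=b_i'$, let $e_u$ be the vector $\sqrt{1-t}\,X_i'$ placed in the coordinates of $G_i$. These are Bessel families, and

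$$\partial_{e_u}V_t=\beta a,\qquad\partial_{e'_u}V_t=\beta b_i .$$

Take $\omega_u=\chi(|\hat\phi|^2)\,e^r\psi/(K_1q)$. On its support $|\hat\phi|\le2$. By (2.2), the three scalar functions $|\hat\phi|^2$, $r$ and $\psi/(K_1q)$ have there derivatives of each order bounded in terms of $s$ and that order. This gives condition a). Condition b) holds with $2\beta S$ in place of $\sigma$. Condition c) holds with $\iota$ the inclusion of the coordinates of $Z$, because $2\beta\le1$.

We multiply the two resulting fields by $K_1q\beta^{-3}$ and add them. Using $\log n\le q$ and $m^{1/q}\le e$, we obtain a random vector $v_t$ and a number $Q\lesssim1$, not depending on $t$, such that

$$\Big|\frac d{dt}Eh(V_t)-Eh'(V_t)[v_t]\Big|\le e^{-2q},\qquad\big\|\,|v_t|_*\big\|_q\le\frac{Q}{t(1-t)} .\tag{3.5}$$

*Step 4. The coupling.* Let $D\subset H$ be closed and nonempty, let $d_*$ be the distance in the norm $|\cdot|_*$, and put

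$$h_z(y)=E\,\chi\big(d_*(y+Z',D)-z\big),\qquad z\in\mathbb R.$$

This is the convolution of a $[0,1]$-valued function with the standard Gaussian law, so it satisfies the assumptions of Step 2. Moreover $0\le\partial_zh_z\le C$. From $h_z(y+v)\le h_{z+|v|_*}(y)$ we get

$$|h_z'(y)[v]|\le|v|_*\,\partial_zh_z(y).$$

Put $t_0=e^{-3q}$ and $z_0=1+3(S+1)\sqrt q$. Define $z(t)$ on $[t_0,1-t_0]$ by $z(t_0)=z_0$ and $z'(t)=K_2Q/(t(1-t))$. By (3.5),

$$\frac d{dt}Eh_{z(t)}(V_t)\ge-CE\big(|v_t|_*-z'(t)\big)_+-e^{-2q}\ge-\frac{CQK_2^{1-q}}{t(1-t)}-e^{-2q}.$$

The integral of $1/(t(1-t))$ over our interval is at most $6q$. If the constant $K_2$ is large enough, then $z_1=z(1-t_0)$ satisfies $z_1\lesssim1$ and

$$Eh_{z_0}(V_{t_0})\le Eh_{z_1}(V_{1-t_0})+2e^{-2q}.$$

We have $\mathbf P(|SZ+Z'|_*>z_0-1)\le2me^{-9q/2}\le e^{-2q}$. Together with (3.1) and Chebyshev's inequality, this gives

$$\mathbf P(F(X)\in D)\le Eh_{z_0}(V_{t_0})+3e^{-2q},$$

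$$Eh_{z_1}(V_{1-t_0})\le\mathbf P\big(d_*(F(G),D)\le z_0+z_1+2\big)+3e^{-2q}.$$

Since $8e^{-2q}\le e^{-q}$, for every closed $D$ we have

$$\mathbf P(F(X)\in D)\le\mathbf P\big(d_*(F(G),D)\le z_0+z_1+2\big)+e^{-q}.$$

By Strassen's theorem [24], these inequalities imply that there is a joint law under which $|F(X)-F(G)|_*\le z_0+z_1+2$ with probability at least $1-e^{-q}$. ∎

## 4. The Proof of Theorems 1 and 2

Put $T_j(f)=j^{s/2}I_j(f)$ and $T_0=0$. We first write $T_j(f)$ as a Hoeffding sum in the $\eta_i$.

Expand $(\eta_1+\dots+\eta_j)^{\otimes s}$, and group the coordinates that carry the same index into blocks. Write the tensor power of $\eta_i$ belonging to each block as its mean plus a centred measure. This gives

$$T_j(f)=\sum_\gamma(j-r)_{r'}\sum_{\substack{i_1,\dots,i_r\le j\\ \text{distinct}}}f^\gamma(\eta_{i_1},\dots,\eta_{i_r}).\tag{4.1}$$

Here $\gamma$ runs through the partitions of $\{1,\dots,s\}$ in which $r=r(\gamma)$ blocks are marked as centred and the other $r'=r'(\gamma)$ as averaged. The falling factorial $(j-r)_{r'}$ counts the choices of indices for the averaged blocks.

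The kernel $f^\gamma$ is canonical, that is, centred in each variable. If $|f|\le1$, then $\|f^\gamma\|_q\le Cq^s$, because the total variation of $\eta_i$ is at most $2$ in the empirical case and at most $1$ plus a Poisson variable of mean $1$ in the other.

An averaged block of one element gives zero. So we may assume $r+2r'\le s$. Equality holds exactly when the centred blocks are single points and the averaged blocks form a family $\pi$ of pairs. In that case

$$f^\gamma(\eta_{i_1},\dots,\eta_{i_r})=\int f_\pi\,d\eta_{i_1}\cdots d\eta_{i_r}.\tag{4.2}$$

*Proof of Theorem 1.* We may take $K=1$ and $H$ finite-dimensional. Put $q=8(x+\log nm)$ and $T_j=T_j(\mathbf f)$. Consider the Hoeffding sum

$$F=\big(T_b-T_a\big)_{(a,b]},$$

where $(a,b]$ runs through the dyadic intervals of integers contained in $(0,n]$. It takes values in a direct sum of at most $2n$ copies of $H$.

For fixed $\gamma$ and $i_1,\dots,i_r$, the coefficient of $\mathbf f^\gamma(\eta_{i_1},\dots,\eta_{i_r})$ in $T_j$ is nondecreasing in $j$ and lies in $[0,n^{r'}]$. So the squares of its increments over all dyadic intervals add up to at most $(1+\log_2n)n^{2r'}$.

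Burkholder's inequality gives $\|\sum d_i\|_q^2\le q^2\sum\|d_i\|_q^2$ for martingale differences in a Hilbert space. Applying it successively to the largest index, the second largest, and so on, we get $\|\sum F_U\|_q^2\lesssim\sum\|F_U\|_q^2$ for every Hoeffding sum of order $s$. Only the terms containing the index $i$ enter $F-E_iF$. Hence

$$\|F-E_iF\|_q^2\lesssim\sum_{\gamma:\,r\ge1}n^{r-1+2r'}\lesssim n^{s-1}.$$

Apply Theorem 1′ with the at most $2nm$ directions obtained by placing one $\theta_k$ in one copy of $H$. Each interval $(0,j]$ is a disjoint union of at most $1+\log_2n$ dyadic intervals. So, with probability at least $1-e^{-q}$,

$$\max_{j,k}|\langle\theta_k,T_j-T_j^G\rangle|\lesssim n^{(s-1)/2}.\tag{4.3}$$

Using regular conditional distributions given $F$ and given $F^G$, we put the underlying sequences $(\eta_i)$ and $(G_i)$ on the same space. Define $W_i(g)$ as the value of $G_i$ at the function $\eta\mapsto\int g\,d\eta$.

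It remains to compare $T_j^G$ with $j^{s/2}J_j(\mathbf f)$. The terms of (4.1) with $r+2r'<s$ have $L_2$ norm at most $Cn^{(s-1)/2}$, and so do their Gaussian counterparts. The counterpart of (4.2) is the Wick product ${:}W_{i_1}\cdots W_{i_r}{:}\,(f_\pi)$. This is clear for product functions and follows in general by $L_2$ continuity. On the other hand,

$$j^{s/2}J_j(\mathbf f)=\sum_\pi j^{|\pi|}\sum_{i_1,\dots,i_r\le j}{:}W_{i_1}\cdots W_{i_r}{:}\,(\mathbf f_\pi),\qquad r=s-2|\pi|.$$

Terms with different multisets of indices are orthogonal, and $O(j^{r-1})$ of them have a repeated index. Also $(j-r)_{r'}=j^{r'}(1+O(1/j))$. Therefore

$$\|T_j^G-j^{s/2}J_j(\mathbf f)\|_2\le Cn^{(s-1)/2}.$$

By hypercontractivity and Markov's inequality, all these differences are $\lesssim n^{(s-1)/2}$ outside an event of probability $ne^{-q}$. Together with (4.3), this proves the theorem. ∎

From now on the constants may also depend on $p$, $C_0$ and $d$. We put $q=K_3(x+\log n)$ with a large constant $K_3$.

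For each partition of $\{1,\dots,s\}$, consider a random point of $\mathcal X^s$ whose coordinates have law $P$, are equal within blocks and are independent between blocks. Let $\bar P$ be the average of the laws of these points, and write $\|f\|_{\bar P}$ for the norm in $L_2(\bar P)$. Jensen's inequality gives $\|f_\pi\|_2\le C\|f\|_{\bar P}$. Hence, for every $q'\ge2$,

$$\|J_j(f)\|_{q'}\le C(q')^{s/2}\|f\|_{\bar P}.\tag{4.4}$$

We need two lemmas about the classes in Theorem 2.

**Lemma 3.** *There are a measurable function $\mathbf f$ with values in a Euclidean space, with $|\mathbf f|\le K$, and vectors $\theta_g$ with $|\theta_g|\le1$, such that*

$$\|g-\langle\theta_g,\mathbf f\rangle\|_{\bar P}\le Kn^{-1/2}\qquad\text{for all }g\in\mathcal F.$$

*Here $1\le K\lesssim n^{1/2-1/p}$ in part a), and $1\le K\lesssim1$ in part b). The class in part b) has covering exponent $2ds$.*

**Lemma 4.** *Let $\mathcal G=\{g-g':g,g'\in\mathcal F,\ \|g-g'\|_{\bar P}\le n^{-1/2}\}$. In any coupling, outside an event of probability $Ce^{-q}$,*

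$$\max_{j\le n}\ \sup_{g\in\mathcal G}\ \big(|T_j(g)|+j^{s/2}|J_j(g)|\big)\lesssim n^{(s-1)/2}.$$

*Proof of Lemma 3. Part a).* Let $Q$ be a probability measure on $\mathcal X^s$, and put $l=\lceil p^{-1}\log_2n\rceil$. Take $\mathcal F_0=\{0\}$, and $2^{-i}$-nets $\mathcal F_i$ in $L_2(Q)$ of size at most $C_02^{ip}$ for $1\le i\le l$. Subtract from each element of $\mathcal F_i$ a nearest element of $\mathcal F_{i-1}$, and let $\mathbf f_Q$ be the vector of all these differences. Then

$$\int|\mathbf f_Q|^2dQ\le4C_0\sum_{i\le l}2^{i(p-2)}\le Cl\,n^{1-2/p}.$$

Every $g\in\mathcal F$ is within $n^{-1/p}$ in $L_2(Q)$ of a sum of $l$ coordinates of $\mathbf f_Q$. By Markov's inequality, $|\mathbf f_Q|^2\le2Cl\,n^{1-2/p}$ on a set of $Q$-measure at least $\frac12$.

Apply this to $Q_1=\bar P$, and call the resulting set $D_1$. Next apply it to the measure $Q_2$ obtained by conditioning $\bar P$ on the complement of $D_1$, choose $D_2$ within that complement, and continue. After at most $\lceil\log_2n\rceil$ steps the remaining set has $\bar P$-measure at most $1/n$.

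Put $\mathbf f=(1_{D_i}\mathbf f_{Q_i})_i$. The sets $D_i$ are disjoint, so $|\mathbf f|\lesssim n^{1/2-1/p}$. Every $g$ is approximated by a sum of at most $l\lceil\log_2n\rceil$ coordinates of $\mathbf f$, with squared error at most

$$\sum_{i\ge1}2^{1-i}n^{-2/p}+\frac1n\le3n^{-2/p}.$$

Rescaling $\mathbf f$ and the coefficient vectors gives the assertion.

*Part b).* Consider one of the $ds$ real coordinates. Group the half-lines $(-\infty,t]$ according to the integer part of $n$ times their marginal $\bar P$-measure, and choose one from each group. The chosen half-lines determine at most $n+1$ consecutive intervals.

Form the dyadic blocks of these intervals. With $l\le C\log n$, each point lies in at most $l$ blocks, and each chosen half-line is a disjoint union of at most $l$ blocks.

Let the coordinates of $\mathbf f$ be the functions $f1_D$, where $D$ is a product of $ds$ blocks, one for each real coordinate. Then $|\mathbf f|^2\le l^{ds}$. Each member of $\mathcal F$ is within $(ds/n)^{1/2}$ of a sum of at most $l^{ds}$ coordinates of $\mathbf f$, and we rescale as before. The same grouping for an arbitrary $Q$, with $\lceil ds/\varepsilon^2\rceil$ in place of $n$, gives the covering exponent. ∎

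*Proof of Lemma 4.* The class $\mathcal G$ has polynomial covering numbers. Chaining with (4.4) gives

$$\Big\|\sup_{g\in\mathcal G}|J_j(g)|\Big\|_{2q}\le Cn^{-1/2}\sum_{i\ge0}2^{-i}(q+i)^{s/2}\lesssim n^{-1/2}.$$

Markov's inequality and a union bound over $j$ settle the Gaussian part.

For $T_j$ we use Theorem 2 of Major [16]. Let a countable class of canonical kernels $h$ of $r\ge1$ variables be bounded by $1$, have a finite covering exponent, and have $L_2(P^r)$ norms at most $\sigma\le1$. Then

$$\mathbf P\Big(\sup_h\Big|\sum_{\substack{i_1,\dots,i_r\le j\\ \text{distinct}}}h(\xi_{i_1},\dots,\xi_{i_r})\Big|>\sigma(jy)^{r/2}\Big)\le Ce^{-\alpha y}\quad\text{if }\ C\log\frac2\sigma\le y\le j\sigma^2.\tag{4.5}$$

The constants $C$ and $\alpha>0$ depend only on $r$ and on the covering bound.

Consider first the empirical case, and allow any sample size $j\le Cqn$. The kernel $g^\gamma$ in (4.1) is a signed sum of boundedly many functions, each obtained from $g$ by identifying some variables and integrating some with respect to $P$. By Jensen's inequality the class $\{g^\gamma:g\in\mathcal G\}$ has a finite covering exponent. It is bounded by $C$, and its $L_2$ norms are at most $Cn^{-1/2}$. This already handles the terms with $r=0$.

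For $r\ge1$, normalize the class and apply (4.5) with $y=K_4q$ and $\sigma^2=y/j$, where $K_4$ is a large constant. If $j<y$, use instead the trivial bound $|T_j(g)|\le2(2j)^s\lesssim1$. Since $r+2r'\le s$, we obtain for each $j\le Cqn$

$$\sup_{g\in\mathcal G}|T_j(g)|\lesssim n^{(s-1)/2}\quad\text{outside an event of probability }Ce^{-2q}.\tag{4.6}$$

In the Poisson case write

$$\eta_1+\dots+\eta_j=\sum_{i\le N_j}(\delta_{\xi_i}-P)+(N_j-j)P,$$

where $N_j$ is a Poisson variable of mean $j$, independent of the $\xi_i$. Outside an event of probability $Ce^{-2q}$ we have $|N_j-j|\le Cq\sqrt n$.

Condition on $N_j$ and expand the $s$-th tensor power. Each term is $(N_j-j)^{s-a}$ times an unnormalized empirical integral of order $a$, whose kernel is $g$ integrated in the other $s-a$ variables. By the argument for (4.6), this integral is $\lesssim n^{(a-1)/2}$ uniformly in $g$, with an exceptional probability $Ce^{-2q}$. For $a=0$ the same bound follows from $\|g\|_{\bar P}\le n^{-1/2}$. So (4.6) holds in the Poisson case for $j\le n$. A union bound over $j$ completes the proof. ∎

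*Proof of Theorem 2.* Choose an $n^{-1/2}$-net $g_1,\dots,g_m$ of $\mathcal F$ in $L_2(\bar P)$, with $\log m\le C\log n$. Take $\mathbf f$ and $K$ from Lemma 3, and write

$$g_k=\langle\theta_{g_k},\mathbf f\rangle+\tilde g_k,\qquad|\tilde g_k|\le2K,\qquad\|\tilde g_k\|_{\bar P}\le Kn^{-1/2}.$$

We use the coupling that Theorem 1 provides for $\mathbf f$ and the vectors $\theta_{g_k}$, with $q$ in place of $x$. Outside an event of probability $e^{-q}$, the first summands contribute $\lesssim Kn^{-1/2}$ to $\Delta_n$.

By (4.4), for each $k$ we have $\max_{j\le n}|J_j(\tilde g_k)|\lesssim Kn^{-1/2}$ outside an event of probability $ne^{-q}$. Theorem 1, applied to the single kernel $\tilde g_k$, then shows that

$$\max_{j\le n}(j/n)^{s/2}|I_j(\tilde g_k)|\lesssim Kn^{-1/2}$$

outside an event of probability $(n+1)e^{-q}$. This is a statement about the law of $(\eta_i)$ alone, so it also holds in the coupling we have chosen.

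Finally, every member of $\mathcal F$ differs from some $g_k$ by an element of $\mathcal G$, to which Lemma 4 applies. Hence $\Delta_n(\mathcal F)\lesssim Kn^{-1/2}$ outside an event of probability $Cnme^{-q}$. This probability is at most $e^{-x}$ if $K_3$ is large enough. The two values of $K$ in Lemma 3 give parts a) and b). ∎

## References

1. Arcones, M.A., Giné, E.: Limit theorems for U-processes. Ann. Probab. **21**, 1494–1542 (1993)
2. Arcozzi, N.: Riesz transforms on compact Lie groups, spheres and Gauss space. Ark. Mat. **36**, 201–231 (1998)
3. Bentkus, V., Götze, F.: Optimal bounds in non-Gaussian limit theorems for U-statistics. Ann. Probab. **27**, 454–521 (1999)
4. Berthet, P., Mason, D.M.: Revisiting two strong approximation results of Dudley and Philipp. IMS Lecture Notes Monogr. Ser. **51**, 155–172 (2006)
5. Bonis, T.: Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab. Theory Relat. Fields **178**, 827–860 (2020)
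6. Cai, L., Hu, Q.: Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529 (2026)
7. Dehling, H., Denker, M., Philipp, W.: Invariance principles for von Mises and U-statistics. Z. Wahrsch. Verw. Gebiete **67**, 139–167 (1984)
8. Dynkin, E.B., Mandelbaum, A.: Symmetric statistics, Poisson point processes, and multiple Wiener integrals. Ann. Statist. **11**, 739–745 (1983)
9. Eldan, R., Mikulincer, D., Zhai, A.: The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab. **48**, 2494–2524 (2020)
10. Haussler, D.: Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A **69**, 217–232 (1995)
11. Huang, K.H., Austern, M., Orbanz, P.: Gaussian universality for approximately polynomial functions of high-dimensional data. arXiv:2403.10711 (2024)
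12. Kane, D.: A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. Ann. Probab. **45**, 1612–1679 (2017)
13. Koltchinskii, V.I.: Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. J. Theoret. Probab. **7**, 73–118 (1994)
14. Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete **32**, 111–131 (1975)
15. Major, P.: On the tail behaviour of the distribution function of multiple stochastic integrals. Probab. Theory Relat. Fields **78**, 419–435 (1988)
16. Major, P.: An estimate on the supremum of a nice class of stochastic integrals and U-statistics. Probab. Theory Relat. Fields **134**, 489–537 (2006)
17. Major, P., Rejtő, L.: Strong embedding of the estimator of the distribution function under random censorship. Ann. Statist. **16**, 1113–1132 (1988)
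18. Matoušek, J., Nikolov, A., Talwar, K.: Factorization norms and hereditary discrepancy. Int. Math. Res. Not. **2020**, 751–780 (2020)
19. Milesis, D., Zheng, G.: Gamma approximation and Poisson–Gaussian invariance principle on Poisson chaos. arXiv:2609.02136 (2026)
20. Mossel, E., O'Donnell, R., Oleszkiewicz, K.: Noise stability of functions with low influences: invariance and optimality. Ann. of Math. **171**, 295–341 (2010)
21. Nualart, D.: The Malliavin calculus and related topics, 2nd edn. Berlin: Springer 2006
22. Rio, E.: Local invariance principles and their application to density estimation. Probab. Theory Relat. Fields **98**, 21–45 (1994)
23. Ruan, Y.: Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258 (2026)
24. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. **36**, 423–439 (1965)
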